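# Löwenheim–Skolem Theorem and Blok Dichotomy for Definable Classes of Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of Markov processes is P-definable if it consists of the processes that validate some set of formulas of probability logic. We ask how many states are needed to tell two such classes apart.

The answer is $\mathrm{non}(\mathcal N)$, the least size of a set of reals that is not Lebesgue null. Among the P-definable classes, each one is determined by its members of size at most $\mathrm{non}(\mathcal N)$. On the other hand, every P-definable class, except the empty class and the class of all processes, shares its members of size less than $\mathrm{non}(\mathcal N)$ with $2^{\aleph_0}$ others. This remains true within the classes closed under ultrafilter extensions. As applications, we compute the Löwenheim–Skolem number of probability logic and obtain one formula whose smallest non-trivial process has exactly $\mathrm{non}(\mathcal N)$ states.

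## 1 Introduction

Probability logic ($\mathsf{PL}$) is the modal logic with operators $L_r$, read as "with probability at least $r$". It is used to specify probabilistic transition systems [6] and to describe beliefs in games of incomplete information [8]. Its frames are Markov processes. These include the finite and countable Markov chains, but their state spaces may be arbitrary measurable spaces.

Chopoghloo, Pourmahdian and Zoghifard [5] studied the classes of Markov processes defined by validity of formulas, which they call *P-definable*. They proved a Goldblatt–Thomason theorem for classes closed under ultrafilter extensions, and a second one for finite chains with rational probabilities. Closure under ultrafilter extensions takes the place of elementarity in the classical theorem. Two elementary classes of Kripke frames coincide as soon as they have the same countable members, so we ask the corresponding question here. *Which P-definable classes are determined by their finite or countable members, and how many states are needed in general?*

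We answer this question completely. Write $\mathrm{non}(\mathcal N)$ for the least cardinality of a non-null set of reals.

- Two P-definable classes with the same members of size at most $\mathrm{non}(\mathcal N)$ are equal (Corollary 4.2).
- If a P-definable class $\mathcal C$ is neither empty nor the class of all processes, then $2^{\aleph_0}$ P-definable classes have the same members of size less than $\mathrm{non}(\mathcal N)$ as $\mathcal C$. If $\mathcal C$ is closed under ultrafilter extensions, they can be chosen closed as well (Theorem 5.2).

In particular, only the two extreme classes are determined by their countable members.

For Kripke semantics, Thomason [15] reduced second-order logic to frame consequence. Kracht [12] showed that the frames needed by a modal logic can be as large as the least measurable cardinal, if there is one. Blok [3] proved that the number of normal modal logics having the same frames as a given one is $1$ or $2^{\aleph_0}$. Analogous degrees have been studied for other semantics [9] and for finite frames [2]. Our second result has the shape of Blok's theorem, with small Markov processes in the role of Kripke frames. We borrow the general plan of its proof, which is to attach a special structure to an unravelled finite countermodel (see [4, Section 10.5]).

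The closest result for $\mathsf{PL}$ is due to Pourmahdian and Zoghifard [14, Theorem 3.1]. They considered the least infinite $\kappa$ such that every satisfiable set of formulas has a model of size at most $\kappa$, and showed that $\aleph_0<\kappa\le 2^{\aleph_0}$. We show that $\kappa=\mathrm{non}(\mathcal N)$. For a first-order probability logic, Kuyper and Terwijn [13] showed that models on the unit interval suffice while countable models do not. Both results concern satisfaction in a model, whereas membership in a P-definable class quantifies over all measurable valuations.

This quantifier causes the difficulty in both directions. For the upper bound, ultrafilter extensions need not preserve validity. We show that they preserve it almost everywhere, which is enough. For the lower bound, P-definable classes are closed under zigzag images, and collapsing the continuous part of a process often leaves a non-trivial countable chain. We therefore build processes in which any distinction between a state and its successors generates infinitely many events that are far apart in measure.

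The paper is organized as follows. Section 2 fixes notation and collects known facts. Section 3 develops the transfer of validity between processes. Section 4 proves the Löwenheim–Skolem theorem, and Section 5 proves the dichotomy and gives examples.

## 2 Preliminaries

We work in ZFC and follow the notation of [5]. Formulas are built from a countably infinite set $\mathbb P$ of variables by the Boolean connectives and the operators $L_r$, for $r\in\mathbb Q_0=\mathbb Q\cap[0,1]$. We write $\oplus$ for exclusive disjunction and $L_r^j$ for the $j$-fold iterate of $L_r$. Following [14], a formula is *basic* if it is built from variables and negated variables by $\wedge$, $\vee$ and the $L_r$.

A *Markov process* is a triple $\mathfrak P=\langle\Omega,\Sigma,T\rangle$, where $T$ is a Markov kernel on a non-empty measurable space $\langle\Omega,\Sigma\rangle$. Its *size* is $|\Omega|$. A *model* adds a valuation $v:\mathbb P\to\Sigma$. The set of states where $\theta$ is true is denoted by $[\![\theta]\!]_v$, and $L_r\theta$ is true at $w$ when $T(w,[\![\theta]\!]_v)\ge r$.

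A formula is *valid at $w$* if it is true at $w$ under every valuation into $\Sigma$. It is *valid in $\mathfrak P$* if it is valid at every state. We write $\mathrm{Mod}(\Gamma)$ for the class of processes validating $\Gamma$, and $Th(\mathcal C)$ for the set of formulas valid throughout $\mathcal C$. The classes $\mathrm{Mod}(\Gamma)$ are the *P-definable* classes.

If $E\subseteq[0,1]$ is a finite union of intervals with rational endpoints, then $[E]\theta$ denotes a formula expressing $T(w,[\![\theta]\!])\in E$. When $E$ is closed, we take it to be a disjunction of formulas $L_a\theta\wedge L_{1-b}\neg\theta$.

A state $w$ is *absorbing* if $T(w)$ is the Dirac measure $\delta_w$. A process is *trivial* if all its states are absorbing. The formulas valid at an absorbing state are exactly those valid in the one-point process.

Let $T^j$ be the $j$-step kernel, with $T^0(w)=\delta_w$. Then $L_1^j\theta$ is true at $w$ if and only if $T^j(w,[\![\theta]\!])=1$. If $L^j_\varepsilon\theta$ is true at $w$, then $T^j(w,[\![\theta]\!])\ge\varepsilon^j$. The probability measure $\mu_w=\sum_{j\ge0}2^{-j-1}T^j(w)$ satisfies

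$$\mu_w(Z)=0\quad\Longrightarrow\quad w\notin Z\ \text{ and }\ T(y,Z)=0\text{ for }\mu_w\text{-almost all }y. \tag{1}$$

A *sub-process* is the restriction to a non-empty $X\in\Sigma$ with $T(x,X)=1$ for all $x\in X$. An *event sub-process* is the restriction to a sub-$\sigma$-algebra on which $T$ is still a kernel. A *morphism* $\mathfrak P\to\mathfrak P'$ is a measurable map $g$ with $T(w,g^{-1}A)=T'(g(w),A)$ for all $w\in\Omega$ and $A\in\Sigma'$. A *zigzag morphism* is a surjective morphism.

Put $F_r(A)=\{w\mid T(w,A)\ge r\}$. A process is *countably generated by $\mathcal B$* if $\mathcal B$ is a countable algebra that is closed under all $F_r$ and generates $\Sigma$. The definable sets of any model form such an algebra for an event sub-process.

An ultrafilter $\mathfrak u$ on $\mathcal B$ is *nested Archimedean* if it contains $F_{t_1}\cdots F_{t_n}F_r(A)$ whenever it contains $F_{t_1}\cdots F_{t_n}F_s(A)$ for all $s<r$. These ultrafilters are the states of the *ultrafilter extension* $\mathfrak{Ue}(\mathfrak P)$, which was introduced in [5] on the basis of [11]. For $A\in\mathcal B$, let $A^*$ be the set of states $\mathfrak u$ with $A\in\mathfrak u$, and let $\mathcal B^*=\{A^*\mid A\in\mathcal B\}$. The kernel of $\mathfrak{Ue}(\mathfrak P)$ is determined by $T^*(\mathfrak u,A^*)=\lim_{\mathfrak u}T(w,A)$.

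**Fact 2.1** ([5, Lemmas 3.19, 3.21 and 3.24]).

1. P-definable classes are closed under sub-processes, event sub-processes, disjoint unions and zigzag images.
2. $\mathfrak{Ue}(\mathfrak P)$ is countably generated by $\mathcal B^*$. Its state space is a $G_\delta$ subset of the Stone space of $\mathcal B$, and hence is Polish.
3. If $v:\mathbb P\to\mathcal B$ and $v^*(p)=v(p)^*$, then $[\![\theta]\!]_{v^*}=([\![\theta]\!]_v)^*$ for every $\theta$.

The one-point process is a zigzag image of every process, so it belongs to every non-empty P-definable class.

Let $\lambda$ be the fair-coin measure on $2^{\mathbb N}$. The cardinal $\mathrm{non}(\mathcal N)$ is also the least size of a set that is not $\lambda$-null, and $\aleph_1\le\mathrm{non}(\mathcal N)\le2^{\aleph_0}$ [1].

**Fact 2.2** ([10, Sections 17, 21 and 22]). Let $\nu$ be a Borel probability measure on a Polish space $Y$.

1. The measure $\nu$ is the image of $\lambda$ under a Borel map. If $\nu$ vanishes on points, the map can be chosen to be a Borel isomorphism.
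2. Every Borel set differs from a $G_\delta$ set by a $\nu$-null set, and every analytic set is $\nu$-measurable.
3. There is a Borel set $O\subseteq2^{\mathbb N}\times Y$ whose sections $O_z$ are exactly the $G_\delta$ subsets of $Y$.

The next two lemmas are standard, and we include their short proofs.

**Lemma 2.3.** *Let $\langle\Omega,\Sigma,\nu\rangle$ be a probability space.*

1. *If it is standard Borel, then it has a subset of outer measure $1$ and size at most $\mathrm{non}(\mathcal N)$.*
2. *If $|\Omega|<\mathrm{non}(\mathcal N)$ and $g$ is a measurable map into a Polish space, then the image measure $g_*\nu$ is concentrated on a countable subset of $g(\Omega)$.*
3. *If there are $\varepsilon>0$ and $A_0,A_1,\ldots\in\Sigma$ with $\nu(A_i\triangle A_j)\ge\varepsilon$ for all $i\ne j$, then $|\Omega|\ge\mathrm{non}(\mathcal N)$.*

*Proof.* 1. Close a non-null subset of $2^{\mathbb N}$ of size $\mathrm{non}(\mathcal N)$ under finite changes. By the zero-one law, the result has outer measure $1$. So does its image under the map of Fact 2.2(1).

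2. By Fact 2.2(1), $g(\Omega)$ lies in a Borel set that is null for the continuous part of $g_*\nu$. The complement of this set is $g_*\nu$-null, so the continuous part is zero. Every atom of $g_*\nu$ lies in $g(\Omega)$.

3. Otherwise, apply Part 2 to $g(y)=(1_{A_i}(y))_{i}\in2^{\mathbb N}$. Some finite set has $g_*\nu$-measure greater than $1-\varepsilon$. Two coordinates $i\neq j$ agree on this set, so $\nu(A_i\triangle A_j)<\varepsilon$. ∎

**Lemma 2.4** (Filtration, cf. [8]). *A formula that is false at a state of some model is false at a state of a finite model in which all sets are measurable.*

*Proof.* Partition the states according to the truth values of the subformulas. Choose a state $w_a$ in each block $a$, put $T_0(a,\{b\})=T(w_a,b)$, and evaluate the variables at $a$ as at $w_a$. By induction, each subformula has the same truth value at $a$ and at $w_a$. ∎

## 3 Some Transfer Principles

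In this section we give several ways of moving validity from one process to another, one state at a time.

**Definition 3.1.** A morphism $g:\mathfrak P\to\mathfrak P'$ is *tight* if $\Sigma=\{g^{-1}A\mid A\in\Sigma'\}$.

**Lemma 3.2.** *If $g$ is tight, then a formula is valid at $w$ if and only if it is valid at $g(w)$.*

*Proof.* If $v(p)=g^{-1}v'(p)$ for all $p$, then $[\![\theta]\!]_v=g^{-1}[\![\theta]\!]_{v'}$ by induction on $\theta$. By tightness, every valuation $v$ arises in this way. ∎

Call a non-empty, possibly non-measurable set $X\subseteq\Omega$ *thick* if it has $T(x)$-outer measure $1$ for every $x\in X$. By the classical restriction of a measure to a set of full outer measure [7, §17], the rule $T_X(x,A\cap X)=T(x,A)$ defines a Markov process on $X$ with the trace $\sigma$-algebra. The inclusion of $X$ into $\Omega$ is tight. Sub-processes are the measurable case.

### 3.1 Ultrafilter Extensions

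Let $\mathfrak P$ be countably generated by $\mathcal B$, and put $\iota(w)=\{A\in\mathcal B\mid w\in A\}$. By $\sigma$-additivity,

$$F_{t_1}\cdots F_{t_n}F_r(A)=\bigcap_{s<r}F_{t_1}\cdots F_{t_n}F_s(A), \tag{2}$$

so $\iota(w)$ is nested Archimedean. Moreover, $\iota^{-1}(A^*)=A$ and $T^*(\iota(w),A^*)=T(w,A)$. Thus $\iota:\mathfrak P\to\mathfrak{Ue}(\mathfrak P)$ is a tight morphism. At the other states of $\mathfrak{Ue}(\mathfrak P)$, validity can be lost.

**Example 3.3.** Let $\Omega=\mathbb N$, let $\mathcal B$ be the finite–cofinite algebra, and let $T(n,\{k\})=2^{-k-1}$. Then $L_1p\to p$ is valid. Each $F_r(A)$ is $\emptyset$ or $\mathbb N$, so the cofinite ultrafilter $\mathfrak u$ is nested Archimedean by (2). The valuation $v(p)=\iota(\mathbb N)$ refutes $L_1p\to p$ at $\mathfrak u$.

The next proposition shows that the offending ultrafilters can be discarded.

**Proposition 3.4.** *Let $\mathfrak P$ be a countably generated process that validates $\Gamma$, and let $w\in\Omega$. Then $\mathfrak{Ue}(\mathfrak P)$ has a sub-process that contains $\iota(w)$ and validates $\Gamma$.*

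*Proof.* Let $Y$ be the state space of $\mathfrak{Ue}(\mathfrak P)$, and let $V\subseteq Y$ be the set of states at which $\Gamma$ is valid. By Lemma 3.2, $\iota(\Omega)\subseteq V$.

**Claim.** *$Y\setminus V$ is analytic.*

Suppose that two valuations agree on each variable up to a $\mu_{\mathfrak u}$-null set. By (1) and induction, they agree on each formula up to such a set, and hence they agree at $\mathfrak u$. By Fact 2.2(2), it therefore suffices to test validity at $\mathfrak u$ on $G_\delta$ valuations.

Take $O$ as in Fact 2.2(3), and for $z\in(2^{\mathbb N})^{\mathbb P}$ put $v_z(p)=O_{z(p)}$. For every Borel set $D$ of pairs $(z,\mathfrak u)$, the function $(z,\mathfrak u)\mapsto T^*(\mathfrak u,D_z)$ is Borel. This is clear for rectangles and follows in general from Dynkin's lemma. By induction, $\{(z,\mathfrak u)\mid\mathfrak u\in[\![\theta]\!]_{v_z}\}$ is Borel for each $\theta$. Since $\Gamma$ is countable, $Y\setminus V$ is the projection of a Borel set. This proves the claim.

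As $\iota$ is a morphism, the measure $\mu=\mu_{\iota(w)}$ equals $\iota_*\mu_w$. Hence every Borel subset of $Y\setminus V$ is $\mu$-null. By the claim and Fact 2.2(2), there is a Borel set $Y_0\subseteq V$ with $\mu(Y_0)=1$. Put
$$Y_{m+1}=Y_m\cap F_1(Y_m),\qquad Y_\infty=\bigcap_mY_m.$$
By (1), all these sets have measure $1$ and contain $\iota(w)$. By construction, $Y_\infty$ is a sub-process. It lies in $V$, so it validates $\Gamma$ by Lemma 3.2. ∎

We also need two situations in which validity can be tested on a generating algebra. The first is a relative of the one-sided Łoś theorem for basic formulas [14, Theorem 2.4].

**Lemma 3.5.** *Let $\mathfrak P$ be countably generated by $\mathcal B$. If a basic formula is true at $w$ under all valuations into $\mathcal B$, then it is valid at $w$.*

*Proof.* Given $v:\mathbb P\to\Sigma$, choose $v_m:\mathbb P\to\mathcal B$ with $\mu_w(v_m(p)\triangle v(p))\le2^{-m}$ for all $p$. We show by induction that for every basic $\theta$,
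$$\limsup_m\,[\![\theta]\!]_{v_m}\subseteq[\![\theta]\!]_v\quad\text{up to a $\mu_w$-null set.}$$
For variables and their negations, this is the Borel–Cantelli lemma. The steps for $\wedge$ and $\vee$ are immediate. If the inclusion holds for $\theta$, then (1) and Fatou's lemma give, for $\mu_w$-almost all $y$,
$$T(y,[\![\theta]\!]_v)\ \ge\ T\big(y,\limsup_m[\![\theta]\!]_{v_m}\big)\ \ge\ \limsup_mT(y,[\![\theta]\!]_{v_m}).$$
This yields the inclusion for $L_r\theta$. The lemma follows, since $w$ lies in no $\mu_w$-null set. ∎

Together with Fact 2.1(3), this shows that a class defined by basic formulas is closed under ultrafilter extensions. The second lemma adapts an argument from the proof of [5, Theorem 4.1].

**Lemma 3.6.** *Let $\mathcal C$ be a non-empty P-definable class closed under ultrafilter extensions, and let $\mathfrak P$ be any process countably generated by $\mathcal B$. If $Th(\mathcal C)$ is true at $w$ under all valuations into $\mathcal B$, then $Th(\mathcal C)$ is valid at $w$.*

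*Proof.* Fix a valuation $v$ onto $\mathcal B$, and let $Z$ be the set of states where $Th(\mathcal C)$ is true under $v$. Since $Th(\mathcal C)$ is countable and closed under $L_1$, the set $Z$ is a sub-process containing $w$.

For each formula satisfiable in $\mathcal C$, choose a model on a member of $\mathcal C$ that satisfies it. Let $\mathfrak N$ be the disjoint union of these models, and let $\mathfrak Q\in\mathcal C$ be the event sub-process generated by its definable sets. The formulas true everywhere in $\mathfrak N$ are exactly those in $Th(\mathcal C)$. Hence for $z\in Z$, the truth value of $\theta$ at $z$ depends only on $[\![\theta]\!]_{\mathfrak N}$. Thus
$$g(z)=\{[\![\theta]\!]_{\mathfrak N}\mid z\in[\![\theta]\!]_v\}$$
is an ultrafilter, and it is nested Archimedean by (2).

By Fact 2.1(3), $z$ and $g(z)$ satisfy the same formulas, and in particular the same formulas $L_r\theta$. The definable sets generate the $\sigma$-algebras of both $Z$ and $\mathfrak{Ue}(\mathfrak Q)$, so $g:Z\to\mathfrak{Ue}(\mathfrak Q)$ is a tight morphism. Since $\mathfrak{Ue}(\mathfrak Q)\in\mathcal C$, the result follows from Lemma 3.2, applied to $g$ and to the inclusion of $Z$. ∎

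## 4 The Löwenheim–Skolem Theorem

We now prove the upper bound. Closure under ultrafilter extensions is not assumed in this section.

**Theorem 4.1** (Löwenheim–Skolem Theorem). *Let $\mathcal C$ be P-definable. A set of formulas that is satisfiable in $\mathcal C$ is satisfiable in a member of $\mathcal C$ of size at most $\mathrm{non}(\mathcal N)$.*

*Proof.* Suppose that $\Phi$ is true at $w$ in $\mathfrak P\in\mathcal C$ under $v$. By Fact 2.1(1), we may assume that $\mathfrak P$ is countably generated by the definable sets. Proposition 3.4 gives a sub-process $Y_\infty\in\mathcal C$ of $\mathfrak{Ue}(\mathfrak P)$ containing $\iota(w)$. Its state space is standard Borel, and $\Phi$ is true at $\iota(w)$ under the restriction of $v^*$.

By Lemma 2.3(1), for each $y\in Y_\infty$ we can choose a set $N_y\subseteq Y_\infty$ of $T^*(y)$-outer measure $1$ and size at most $\mathrm{non}(\mathcal N)$. Put
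$$X_0=\{\iota(w)\},\qquad X_{m+1}=X_m\cup\bigcup_{y\in X_m}N_y.$$
Then $X=\bigcup_mX_m$ is thick and has size at most $\mathrm{non}(\mathcal N)$. By Lemma 3.2, the process on $X$ belongs to $\mathcal C$. The restricted valuation makes $\Phi$ true at $\iota(w)$. ∎

**Corollary 4.2.** *Two P-definable classes with the same members of size at most $\mathrm{non}(\mathcal N)$ are equal.*

*Proof.* By Theorem 4.1, the same formulas are satisfiable in both classes, so they have the same theory. ∎

**Corollary 4.3.** *The least cardinal $\kappa$ such that every satisfiable set of formulas has a model of size at most $\kappa$ is $\mathrm{non}(\mathcal N)$.*

*Proof.* Theorem 4.1 gives the upper bound. The set $\{L_{1/2}(p_i\oplus p_j)\mid i\ne j\}$ is satisfiable on $2^{\mathbb N}$ with the constant kernel $\lambda$. By Lemma 2.3(3), it has no model of size less than $\mathrm{non}(\mathcal N)$. ∎

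The sizes strictly between $\aleph_0$ and $\mathrm{non}(\mathcal N)$ contribute nothing new.

**Proposition 4.4.** *Let $\mathcal C$ be P-definable. A set of formulas that is satisfiable in a member of $\mathcal C$ of size less than $\mathrm{non}(\mathcal N)$ is satisfiable in a countable member of $\mathcal C$.*

*Proof.* As before, let the set be true at $w$ in a process $\mathfrak P\in\mathcal C$ generated by its definable sets, now with $|\Omega|<\mathrm{non}(\mathcal N)$. By Lemma 2.3(2), each measure $T^*(\iota(y))=\iota_*T(y)$ is concentrated on a countable subset of $\iota(\Omega)$. Start from $\iota(w)$ and repeatedly add the atoms of these measures. The result is a countable sub-process of $\mathfrak{Ue}(\mathfrak P)$ contained in $\iota(\Omega)$. It belongs to $\mathcal C$ by Lemma 3.2, and it satisfies the given set at $\iota(w)$. ∎

## 5 The Dichotomy Theorem

In this section we show that Corollary 4.2 is optimal for every P-definable class except two. The main work is the following construction.

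**Proposition 5.1.** *Let $\varphi_0$ be a formula that fails in some Markov process. There are basic formulas $\sigma,\psi_0,\psi_1,\ldots$ in the variables $p,q,q'$, and processes $\mathfrak P_0,\mathfrak P_1,\ldots$ with distinguished states $w_0,w_1,\ldots$, such that:*

1. *if $\sigma$ is valid at a non-absorbing state of a process, then that process has size at least $\mathrm{non}(\mathcal N)$;*
2. *$\mathfrak P_i$ validates $\sigma$ and every $\psi_j$ with $j\ne i$;*
3. *neither $\varphi_0$ nor $\psi_i$ is valid at $w_i$.*

*Proof.* By Lemma 2.4, $\varphi_0$ is false at a state $a_0$ of a finite model $\langle Q_0,\mathcal P(Q_0),T_0,v_0\rangle$. Let $d$ be the modal depth of $\varphi_0$, and put $n=d+2$. The set
$$R=\{T_0(a,A)\mid a\in Q_0,\ A\subseteq Q_0\}$$
is finite, contains $0$ and $1$, and is invariant under $r\mapsto1-r$.

**The state space.** Let
$$Q=(Q_0\times\{0,\ldots,d\})\cup\{e,*\},\qquad S=(2^{\mathbb N})^{\mathbb N},\qquad\Omega=S\times Q,$$
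and give $\Omega$ its Borel $\sigma$-algebra. We identify $x\in S$ with $(x,*)$. We regard $x$ as an infinite stack of binary sequences, and write $\alpha^\frown x$ for the result of pushing $\alpha\in2^{\mathbb N}$ onto it.

Let $\alpha_0=(\alpha(1),\alpha(3),\ldots)$ and $\alpha_1=(\alpha(2),\alpha(4),\ldots)$. Under $\lambda$, the objects $\alpha(0),\alpha_0,\alpha_1$ are independent, and $\alpha_0,\alpha_1$ have law $\lambda$. Define Borel maps from $S$ to $\Omega$ by
$$\pi(\alpha^\frown x)=x,\qquad f_0(\alpha^\frown x)=\alpha_0{}^\frown x,\qquad f_1(\alpha^\frown x)=\alpha_1{}^\frown x,$$
and, for $k\in Q$,
$$h_k(x)=\begin{cases}\pi(x)&\text{if }k=*,\\(x,k)&\text{if }k\ne*,\end{cases}\qquad\quad c_k(\alpha^\frown x)=\begin{cases}x&\text{if }\alpha(0)=0,\\h_k(x)&\text{if }\alpha(0)=1.\end{cases}$$
The purpose of $c_k$ is to turn any set that separates $x$ from $h_k(x)$ into a fair coin. Put $G=\{\pi,f_0,f_1\}\cup\{c_k\mid k\in Q\}$.

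**The weights.** Choose positive rationals $(b_g)_{g\in G}$ with sum $1$ whose subset sums are pairwise distinct and, apart from $0$ and $1$, lie outside $R$. This only requires avoiding finitely many hyperplanes in a simplex. For a rational $\eta\in(0,1/2)$ and $s\subseteq G$, put
$$m_g=(1-\eta)b_g,\qquad m_s=\sum_{g\in s}m_g,\qquad I_s=[m_s,m_s+\eta].$$
Fix $\eta$ so small that the intervals $I_s$ are pairwise disjoint and their interiors miss $R$.

Choose a non-degenerate closed interval $J\subseteq(0,1/2)$ disjoint from $R\cup\bigcup_sI_s$; there is room just to the right of $\eta$. Since $1-I_s=I_{G\setminus s}$, the interval $1-J$ is also disjoint from this set. Finally, choose pairwise disjoint open intervals $U_0,U_1,\ldots\subseteq J$ with rational endpoints, and points $\rho_i\in U_i$.

**The kernels.** For $x\in S$, let $K(x)$ be the law of $\alpha^\frown x$ when $\alpha$ has law $\lambda$. The kernel $T$ of $\mathfrak P_i$ is given on $S$ by
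$$T(x)=\eta K(x)+\sum_{g\in G}m_g\delta_{g(x)}.$$
From the other states, the process moves as follows:

- from $(x,(a,j))$ with $j<d$, it goes to $(x,(b,j+1))$ with probability $T_0(a,\{b\})$;
- from $(x,(a,d))$, it goes to $(x,e)$;
- from $(x,e)$, it goes to $x$ with probability $\rho_i$, and otherwise stays.

Thus for every Borel set $A$,

$$\begin{aligned}T(x,A)&=m_{\{g\,\mid\,g(x)\in A\}}+\eta K(x,A)&&\text{for }x\in S,\\ T(w,A)&\in R\cup\{\rho_i,1-\rho_i\}&&\text{for }w\notin S.\end{aligned}\tag{3}$$

Fix a positive rational $\varepsilon$ below $m_\pi$, $\min J$ and all non-zero values $T_0(a,\{b\})$. A step from $y$ to $y'$ is *heavy* if $T(y,\{y'\})\ge\varepsilon$. The step from $x$ to $\pi(x)$ is heavy, and every $(x,k)$ leads to $x$ in at most $n$ heavy steps.

**The formulas.** Let
$$E_g=\bigcup_{s\ni g}I_s,\qquad E_W=\bigcup_s\Big(m_s+\tfrac\eta4,\ m_s+\tfrac{3\eta}4\Big),\qquad E_H=\bigcup_s\Big[m_s+\tfrac{3\eta}8,\ m_s+\tfrac{5\eta}8\Big].$$
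Abbreviate $[E_g]\theta$, $[E_W]\theta$ and $[E_H]\theta$ by $X_g\theta$, $W\theta$ and $H\theta$. By (3), at a state $x\in S$ of $\mathfrak P_i$:

- $X_g\theta$ is true if and only if $\theta$ is true at $g(x)$;
- $W\theta$ is true if and only if $\frac14<K(x,[\![\theta]\!])<\frac34$;
- $H\theta$ is true if and only if $\frac38\le K(x,[\![\theta]\!])\le\frac58$.

At states outside $S$, both $W\theta$ and $H\theta$ are false. Now put
$$\beta_k=X_{c_k}p,\qquad t(q)=X_{f_0}q\oplus X_{f_1}q,\qquad\gamma=\bigvee_{j\le n}L_\varepsilon^j\bigvee_{k\in Q}H\beta_k,$$
and
$$\begin{aligned}
\sigma_1&=p\to\big(\gamma\vee L_1(p\vee\gamma)\big),\\
\sigma_2&=\bigwedge_{k}\big(W\beta_k\to H(\beta_k\oplus t(q))\big),\\
\sigma_3&=\bigwedge_k\big(W\beta_k\wedge W(q\oplus q')\to H(t(q)\oplus t(q'))\big).
\end{aligned}$$

One more conjunct will serve to remove negations. The set $\big(R\cup J\cup(1-J)\cup\bigcup_sI_s\big)\setminus E_g$ is compact. So it is contained in a finite union $\bar E_g$ of closed intervals with rational endpoints that is disjoint from $E_g$. Put
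$$\sigma_0=\bigwedge_{g\in G}\ \bigwedge_{\chi\in\{p,q,q'\}}\big(X_g\chi\vee[\bar E_g]\chi\big),$$
$$\sigma=\sigma_1\wedge\bigwedge_{j\le n+1}L_1^j(\sigma_2\wedge\sigma_3)\wedge\bigwedge_{j\le n+2}L_1^j\sigma_0,\qquad\quad\psi_i=L_1^{d+1}\big[[0,1]\setminus U_i\big]p.$$
The formulas $\sigma_0$ and $\psi_i$ are basic.

**Claim 1.** *There is a basic formula equivalent to $\sigma$ in all models.*

Write the implications as disjunctions, and write $\neg W\theta$ as $[[0,1]\setminus E_W]\theta$. The sets $[0,1]\setminus E_W$ and $E_H$ are closed. Hence all negations can be pushed inward until they stand before a variable or before a formula $X_g\chi$ with $\chi\in\{p,q,q'\}$.

Each occurrence of $\neg X_g\chi$ then lies under $j$ probability operators for some $j\le n+2$. If $L_1^j\sigma_0$ is true at $w$, then $\neg X_g\chi$ and $[\bar E_g]\chi$ agree $T^j(w)$-almost everywhere. Replacing that occurrence by $[\bar E_g]\chi$ therefore does not affect truth at $w$. Make all these replacements and keep the conjuncts $L_1^j\sigma_0$. The resulting formula is basic and equivalent to $\sigma$.

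It remains to verify Parts 1–3 for $\sigma$ as displayed.

**Claim 2.** *Part 1 holds.*

Let $\sigma$ be valid at a non-absorbing state $w$ of an arbitrary process, whose kernel we also denote by $T$. There is a measurable set $A$ with $w\in A$ and $T(w,A)<1$. Interpret $p$ by $A$. By $\sigma_1$, either $\gamma$ is true at $w$ or $T(w,[\![\gamma]\!])>0$. In both cases there are $j\le n+1$ and $k\in Q$ with
$$T^j(w,[\![H\beta_k]\!])>0.$$

Let $A_0=[\![\beta_k]\!]$, and let $A_{l+1}$ be the value of $t(q)$ when $q$ is interpreted by $A_l$. Under each of the countably many valuations $(p,q,q')\mapsto(A,A_l,A_{l'})$, the formula $\sigma_2\wedge\sigma_3$ is true $T^j(w)$-almost everywhere. So there is one state $y$ at which $H\beta_k\wedge\sigma_2\wedge\sigma_3$ is true under all of them.

Call a pair $(l,l')$ *far* if $T(y,A_l\triangle A_{l'})\in E_H$. Since $E_H\subseteq E_W$, the formula $\sigma_2$ shows that every pair $(0,l+1)$ is far. The formula $\sigma_3$ shows that $(l+1,l'+1)$ is far whenever $(l,l')$ is. Hence $T(y,A_l\triangle A_{l'})\ge3\eta/8$ for all $l<l'$, and Lemma 2.3(3) applies.

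**Claim 3.** *Part 2 holds.*

The validity of $\sigma_0$, and of $\psi_j$ for $j\ne i$, follows from (3). Fix a valuation on $\mathfrak P_i$, and let $A$ be the value of $p$.

If $A$ contains exactly one of $x$ and $h_k(x)$, then the truth value of $\beta_k$ at $\alpha^\frown x$, as a function of $\alpha$, is $\alpha(0)$ or $1-\alpha(0)$. Otherwise it is constant. Therefore $W\beta_k$ and $H\beta_k$ are both true exactly at those $x\in S$ that $A$ separates from $h_k(x)$.

Let $x$ be such a state. The truth value of $t(q)$ at $\alpha^\frown x$ depends only on $\alpha_0$ and $\alpha_1$, so it is independent of $\alpha(0)$. Thus $K(x,[\![\beta_k\oplus t(q)]\!])=\frac12$, which proves $\sigma_2$.

Next let $B=\{\alpha\mid\alpha^\frown x\in[\![q\oplus q']\!]\}$, and suppose that $\frac14<\lambda(B)<\frac34$. The formula $t(q)\oplus t(q')$ is true at $\alpha^\frown x$ if and only if exactly one of $\alpha_0,\alpha_1$ lies in $B$. This event has probability $2\lambda(B)(1-\lambda(B))\in[\frac38,\frac12]$, which proves $\sigma_3$.

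For $\sigma_1$, call $x\in S$ *quiet* if $A$ separates it from none of the states $h_k(x)$. The formula $\gamma$ is true at every state from which a non-quiet element of $S$ can be reached in at most $n$ heavy steps. Suppose that $w\in A$ and that $\gamma$ is false at $w$. We show that $T(w)$ is concentrated on $A\cup[\![\gamma]\!]$.

*Case 1: $w=(x,k)$ with $k\neq*$.* Then $x$ is quiet. As $w\in A$, it follows that $\{x\}\times Q\subseteq A$. This set carries $T(w)$.

*Case 2: $w=x\in S$.* Then $x$ and $\pi(x)$ are quiet. Hence $\pi(x)$ and all $h_k(\pi(x))$ lie in $A$, and so do all $c_k(x)$. The remaining mass of $T(x)$ lies on the states $f_0(x)$, $f_1(x)$ and $\alpha^\frown x$. Each such state $y$ belongs to $S$ and satisfies $\pi(y)\in\{x,\pi(x)\}\subseteq A$. So either $y\in A$, or $y$ is not quiet and $\gamma$ is true at $y$.

Thus $\sigma_0,\ldots,\sigma_3$ are valid in $\mathfrak P_i$, and so is $\sigma$.

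**Claim 4.** *Part 3 holds for $w_i=(x,(a_0,0))$, where $x\in S$ is arbitrary.*

Evaluate the variables at $(x,(a,j))$ as $v_0$ does at $a$. By induction, a formula of depth at most $d-j$ has the same truth value at these two states. So $\varphi_0$ is not valid at $w_i$. Moreover, $T^{d+1}(w_i)=\delta_{(x,e)}$ and $T((x,e),S)=\rho_i\in U_i$. Hence $\psi_i$ is false at $w_i$ when $p$ is interpreted by $S$. ∎

We can now prove the main theorem. Call a P-definable class a *twin* of $\mathcal C$ if it contains $\mathcal C$ and has the same members of size less than $\mathrm{non}(\mathcal N)$.

**Theorem 5.2** (Dichotomy Theorem). *Let $\mathcal C$ be P-definable.*

1. *If $\mathcal C$ is empty or is the class of all Markov processes, then no other P-definable class has the same finite members.*
2. *Otherwise, $\mathcal C$ has exactly $2^{\aleph_0}$ twins. In this case, moreover:*
   - *(a) if $\mathcal C$ is closed under ultrafilter extensions, then so are $2^{\aleph_0}$ of its twins;*
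   - *(b) if $\mathcal C$ is definable by one formula, then so are infinitely many of its twins.*

*Proof.* Part 1 follows from Lemma 2.4 and the fact that every non-empty P-definable class contains the one-point process.

For Part 2, let $\mathcal C=\mathrm{Mod}(\Gamma)$. Choose $\varphi_0\in\Gamma$ that fails in some process, and apply Proposition 5.1 to it. For $\varphi\in\Gamma$, let $\varphi'$ be a copy of $\varphi$ in variables other than $p,q,q'$. For $M\subseteq\mathbb N$, put
$$\Delta_M=\{\sigma\}\cup\{\psi_i\mid i\in M\},\qquad\Theta_M=\{\varphi'\vee\psi\mid\varphi\in\Gamma,\ \psi\in\Delta_M\},\qquad\mathcal C_M=\mathrm{Mod}(\Theta_M).$$
The two disjuncts have no variable in common, so valuations refuting them can be combined. Hence, for every state $w$ and every algebra $\mathcal A$ of measurable sets:

> $(\star)$ $\Theta_M$ is true at $w$ under all valuations into $\mathcal A$ if and only if at least one of $\Gamma$ and $\Delta_M$ has this property.

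**Claim 1.** *Each $\mathcal C_M$ is a twin of $\mathcal C$.*

Clearly $\mathcal C\subseteq\mathcal C_M$. Let $w$ be a state of a member of $\mathcal C_M$ of size less than $\mathrm{non}(\mathcal N)$. By $(\star)$, either $\Gamma$ or $\sigma$ is valid at $w$. In the second case, $w$ is absorbing by Proposition 5.1(1). Then $\Gamma$ is again valid at $w$, because $\mathcal C$ contains the one-point process.

**Claim 2.** *$\mathfrak P_i\in\mathcal C_M$ if and only if $i\notin M$.*

If $i\notin M$, then $\mathfrak P_i$ validates $\Delta_M$ by Proposition 5.1(2). If $i\in M$, then neither $\Gamma$ nor $\Delta_M$ is valid at $w_i$ by Proposition 5.1(3). The claim follows from $(\star)$.

Thus the classes $\mathcal C_M$ are pairwise distinct twins. There are only $2^{\aleph_0}$ sets of formulas, so the number of twins is exactly $2^{\aleph_0}$. For (b), take $\Gamma$ to be a singleton and $M$ finite, so that $\Theta_M$ is finite.

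For (a), take $\Gamma=Th(\mathcal C)$. Let $\mathfrak P\in\mathcal C_M$ be countably generated by $\mathcal B$, and let $\mathfrak u$ be a state of $\mathfrak{Ue}(\mathfrak P)$. By Fact 2.1(3), $\Theta_M$ is true at $\mathfrak u$ under all valuations into $\mathcal B^*$. By $(\star)$, the same holds for $\Gamma$ or for $\Delta_M$. In the first case $\Gamma$ is valid at $\mathfrak u$ by Lemma 3.6. In the second case $\Delta_M$ is valid at $\mathfrak u$ by Lemma 3.5. Hence $\mathfrak{Ue}(\mathfrak P)\in\mathcal C_M$. ∎

### 5.1 Some Examples and Consequences

We first record what the construction gives for a single axiom.

**Corollary 5.3.** *There is a basic formula $\sigma$ in three variables such that $\mathrm{Mod}(\sigma)$ is closed under ultrafilter extensions and the least size of a non-trivial member of $\mathrm{Mod}(\sigma)$ is $\mathrm{non}(\mathcal N)$.*

*Proof.* Apply Proposition 5.1 to $\varphi_0=\bot$. Closure follows from Lemma 3.5, and the lower bound is Proposition 5.1(1). The formula $p\wedge\neg L_1p$ is satisfiable in $\mathfrak P_0$, so Theorem 4.1 gives a non-trivial member of size at most $\mathrm{non}(\mathcal N)$. ∎

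The continuum hypothesis implies $\mathrm{non}(\mathcal N)=\aleph_1$, while Martin's axiom implies $\mathrm{non}(\mathcal N)=2^{\aleph_0}$ [1]. So, if ZFC is consistent, it does not decide whether $\sigma$ is valid in some non-trivial process with $\aleph_1$ states.

Following [12], define the *Kuznetsov index* of a class $\mathcal C$ as the least $\kappa$ such that every formula satisfiable in $\mathcal C$ is satisfiable in a member of size at most $\kappa$. Theorem 4.1, Proposition 4.4 and Corollary 5.3 give the following.

**Corollary 5.4.** *Exactly one uncountable cardinal is the Kuznetsov index of a P-definable class, namely $\mathrm{non}(\mathcal N)$.*

We end with the two settings treated in [5].

**Example 5.5** (Harsanyi type spaces). Let $\mathcal H$ be defined by the formulas $L_rp\to L_1L_rp$ and $\neg L_rp\to L_1\neg L_rp$, for $r\in\mathbb Q_0$. By [5, Section 4.1], its countably generated members are the countably generated Harsanyi type spaces, and it is closed under ultrafilter extensions. By Theorem 5.2, there are $2^{\aleph_0}$ P-definable classes closed under ultrafilter extensions whose countable chains are exactly the countable Harsanyi type spaces.

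Inside $\mathcal H$ the situation is different. In a countably generated member of $\mathcal H$, the set $\{y\mid T(y)=T(w)\}$ is a sub-process with constant kernel. Its quotient by the truth values of finitely many variables is a finite zigzag image. Hence a formula satisfiable in a P-definable subclass of $\mathcal H$ is satisfiable in a finite member of that subclass. Distinct P-definable subclasses of $\mathcal H$ therefore have distinct finite members.

**Example 5.6** (Finite processes). Let $\mathcal K$ be a definable subclass of the class $\mathrm{FMP}_{\mathbb Q_0}$ of finite chains with rational probabilities, in the sense of [5, Section 5]. Suppose that $\mathcal K$ is neither empty nor all of $\mathrm{FMP}_{\mathbb Q_0}$. Then $\mathcal K=\mathcal C\cap\mathrm{FMP}_{\mathbb Q_0}$ for $2^{\aleph_0}$ P-definable classes $\mathcal C$, by Theorem 5.2 applied to any set of axioms for $\mathcal K$.

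## 6 Conclusions and further studies

Members with at most $\mathrm{non}(\mathcal N)$ states suffice to identify any P-definable class. Apart from the two extreme classes, smaller members never suffice. Closure under ultrafilter extensions can replace elementarity in the Goldblatt–Thomason theorem, but it does not make a class determined by its countable members.

Two questions remain open here. Our construction reads several functions off the numerical values of one kernel, and we do not know whether Corollary 5.3 holds for a formula that uses only $L_1$. Example 5.5 shows that the dichotomy changes when only subclasses of a fixed class are compared. It would be interesting to characterize the P-definable classes whose P-definable subclasses are distinguished by their countable members.
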